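# What Do TIDDs Pay for Sharing One Transition Table per Level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-automata Inspired Decision Diagrams (TIDDs) were introduced to model CFLOBDDs without their linear structure. A TIDD also obeys a second restriction: all nodes at one level share a transition table. We measure the cost of this restriction by comparing TIDDs with tree decision diagrams (TDDs) on a perfect binary tree, which have one table per node and no linear structure. The TIDD may use any variable ordering, and may add up to $p$ levels by inserting dummy variables. For $n$-variable TDDs of width $w$, we prove that the worst-case TIDD width is $2^{\Theta(\sqrt{n\log w/(p+1)})}$, provided that $w\ge((p+1)\log n)^7$ and $(p+1)\log^3 w\le n$. That lower bound is probabilistic. For constant width, an explicit function meets our upper bound to within a factor $O(\log^2 n)$ in the exponent, for every $p<n$. A second explicit function has a TDD of size $s$ when identical parts are stored once, yet needs TIDD size $2^{\Omega(s/\log s)}$ under every ordering without dummy variables.

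**Keywords:** decision diagram, tree automata, variable ordering, lower bounds

## 1 Introduction

Decision diagrams compress a Boolean function by storing repeated parts once. BDDs [3] share subfunctions. CFLOBDDs [11] add procedure calls, so that one substructure can read several different groups of variables. A CFLOBDD also has *linear structure*: the procedure that reads the second half of a word may depend on the contents of the first half.

To measure the value of linear structure, Sistla, Chaudhuri, and Reps [12] introduced TIDDs, which are deterministic bottom-up automata on a perfect binary tree. They give an $n$-variable function whose CFLOBDD has size $O(\sqrt n)$ and whose TIDD has size $\Omega(2^{\sqrt n})$, and they attribute the gap to linear structure. They note that their proof covers only one variable ordering. In fact, another ordering gives their function a TIDD of size $O(\log n)$ (§2.3).

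A TIDD differs from a CFLOBDD in a second respect: it must process all subtrees of the same height with the same automaton. Dropping this restriction gives the TDDs of Capelli et al. [4] on a balanced tree, which still have no linear structure. We ask how much a TIDD loses against a TDD when it may reorder the variables and insert dummy variables. The usual method for proving lower bounds under every ordering does not apply. That method counts the subfunctions induced by one block of variables, and in the ordering used by a width-$w$ TDD, every block induces at most $w$ of them.

Let $W_p(f)$ be the least width of a TIDD for $f$, over all orderings and all ways of adding at most $p$ levels. We prove the following.

- **A tight bound.** The maximum of $\log W_p(f)$ over Boolean functions with a width-$w$ TDD is $\Theta(\sqrt{n\log w/(p+1)})$, when $w\ge((p+1)\log n)^7$ and $(p+1)\log^3w\le n$ (Theorems 3.1 and 5.1). In this range, reordering changes only the constant in the worst-case exponent.
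- **An explicit function of constant width.** A function $F_n$ with a TDD of width 17 has $\log W_p(F_n)=\Omega(\sqrt{n/(p+1)}/\log^2n)$ for every $p$ (Theorem 4.3). Polynomial-size TIDDs for $F_n$ exist, but only with $2^{\Omega(n/\log^6 n)}$ dummy variables.
- **A nearly maximal gap.** A function $G_n$ has a TDD of size $O(\sqrt n/\log n)$ with sharing, while $\log W_0(G_n)=\Omega(\sqrt n/\log^2n)$ (Theorem 4.4). Up to logarithmic factors, these are the parameters of the separation in [12]. They now hold for every ordering, with no linear structure on either side.

**Organization.** §2 defines the two models. §3 gives the upper bound and a limit on what dummy variables can do. §4 presents the explicit functions, and §5 proves the matching lower bound. §6 covers related work, and §7 concludes.

## 2 Background and Overview

Logarithms are to base 2, and $n=2^l$.

### 2.1 Two Kinds of Tree Automata

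**Definition 2.1.** A *TDD* is a perfect binary tree with one variable at each leaf and a finite state set $Q_v$ at each node $v$. Each leaf has a map $\{0,1\}\to Q_v$. Each inner node has a table $\delta_v:Q_{\mathrm{left}(v)}\times Q_{\mathrm{right}(v)}\to Q_v$. An assignment is evaluated bottom-up, and a value function turns the root's state into the output. The *width* is $\max_v|Q_v|$. The *shared size* is the number of states and transitions when identical sub-automata are stored once.

A *TIDD* is a TDD in which all nodes at the same level have the same state set and the same map or table.

These TDDs are the complete TDDs of [1, 4], restricted to a balanced tree. A TDD can be drawn as a mock-CFLOBDD [11] in which all B-connections of a grouping call the same grouping. Thus the sub-automaton that reads a variable never depends on earlier input.

The TIDDs of [12] are also minimized and canonically numbered, which does not increase their width. A TIDD of height $L$ and width $W$ has size at least $W$ and at most $O((L+1)W^2)$, so we state our bounds in terms of width.

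### 2.2 Layouts and States

A *layout with padding at most $p$* places the $n$ variables of $f$ at distinct positions in $\{0,\dots,2^L-1\}$, where $l\le L\le l+p$. The other positions hold dummy variables, whose values must not affect the output. Below, "variable" always means a non-dummy variable. For $p=0$, a layout is a variable ordering. We write $W_p(f)$ for the least width of a TIDD for $f$ over these layouts.

A *level-$i$ block* is an interval $[j2^i,(j+1)2^i)$ of positions. The *offset* of a variable at level $i$ is its position modulo $2^i$.

Fix a layout. For words $u,v$ of length $2^i$, write $u\equiv_i v$ if, for **every** level-$i$ block $B$ and every assignment outside $B$, writing $u$ or $v$ into $B$ gives the same value of $f$. The next lemma is the Myhill–Nerode characterization used in [12, §3.2].

**Lemma 2.2.** *Every TIDD for $f$ has at least as many level-$i$ states as $\equiv_i$ has classes. Some TIDD attains this number at every level.*

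*Proof.* The run above a block depends on the block's contents only through its state. Hence words that reach the same state are equivalent. Conversely, if $u\equiv_iu'$ and $v\equiv_iv'$, then $uv\equiv_{i+1}u'v\equiv_{i+1}u'v'$. So concatenation defines transition tables on the classes, and the top-level class determines the output. ∎

### 2.3 Examples in Which Reordering Helps

The separating function of [12] is a conjunction of $\sqrt n$ negated variables, so it has a TDD of width 2. Move the tested variables to the front. A TIDD then needs two states per level, which record whether the first $\min(2^i,\sqrt n)$ bits of a word are all zero.

The phase function $(-1)^{s\cdot x}$ of the Bernstein–Vazirani algorithm also has a TDD of width 2. Arrange the length-$2^i$ blocks of $s$ as the rows of a matrix over $\mathbb F_2$. Then $u\equiv_iv$ exactly when $u+v$ is in the kernel, so level $i$ has $2^{\mathrm{rank}}$ states. This number can be $2^{\Omega(\sqrt n)}$. After sorting the variables by their bit of $s$, it is at most 4.

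In both examples, reordering makes different blocks ask the same question about their contents. Our lower bounds use many small functions, called *gadgets*, that cannot be aligned in this way. A block *splits* a gadget if it contains some but not all of the gadget's variables. We show that splitting many gadgets is expensive, and that keeping them whole is expensive too.

## 3 Simulating TDDs by TIDDs

### 3.1 An Upper Bound

**Theorem 3.1 (Simulation).** *If $f$ has a TDD of width $w\ge2$, then for $0\le p<n$,*
$$\log W_p(f)\le 12\sqrt{\frac{n\log w}{p+1}}+\log w\cdot\log(2p+2)+1 .$$
*For $p=0$, the bound is attained in the ordering of the TDD.*

*Proof.* The idea is to stagger the subtrees of the TDD, so that they reach their most expensive height at different levels of the TIDD.

*Layout.* Let $P=2^\gamma$ be the largest power of two with $P\le p+1$, and let $h=l-\gamma$. The $P$ subtrees of height $h$ divide the variables into groups $0,\dots,P-1$. Place group 0 in $[0,2^h)$. For $s\ge1$, place group $s$ in order in $[2^{h+s-1},2^{h+s})$, at the multiples of $2^{s-1}$. The padding is $P-1-\gamma\le p$. Each spacing is used by at most two groups.

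*Number of states.* Fix a level $i$. By Lemma 2.2, it suffices to give a short record of a word $u$ that determines its $\equiv_i$-class.

If $i\ge h$, the first block contains exactly the groups $0,\dots,i-h$. These are the leaves of at most $\gamma+1$ disjoint subtrees of the TDD. Record the states that $u$ produces at their roots.

Every remaining block lies in the interval of one group, with some spacing $2^\sigma$. If $\sigma\ge i$, the block holds at most one variable, at offset 0. One bit covers all such blocks.

Otherwise, let $e=i-\sigma\ge1$. The group occupies $2^{h-e}$ blocks. Each holds the leaves of a height-$e$ subtree, at the offsets divisible by $2^\sigma$. Record either the $2^e$ bits of $u$ at these offsets or the $2^{h-e}$ states that they produce in the subtrees, whichever is shorter.

With $Y=\sqrt{2^h\log w}$, the total for these groups is at most
$$2\sum_{e\ge1}\min\left(2^e,\;Y^2/2^e\right)\le 8Y$$
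bits. The bound follows from $2^h<2n/(p+1)$ and $\gamma+1\le\log(2p+2)$. ∎

### 3.2 A Limit on Staggering

The following lemma is the only fact about padding that our lower bounds need.

**Lemma 3.2.** *Let $M\ge1$ and $c\ge2$ be integers with $n\ge6(p+1)Mc$. In every layout with padding at most $p$, some level has $M$ blocks that each hold at least $c$ variables.*

*Proof.* Call such a block *heavy*. Let $H$ be the number of heavy blocks over all levels, and let $\rho=n/(Mc)\ge6(p+1)$.

The root block is heavy, no level-0 block is heavy, and the parent of a heavy block is heavy. Hence exactly $H+1$ non-heavy blocks have a heavy parent, and they partition the positions. This gives $n<(H+1)c$, that is, $\rho M<H+1$.

Suppose that every level has fewer than $M$ heavy blocks. A level with $2^d$ blocks can contain a heavy block only if $2^d\le2^pn/c=2^p\rho M$. The levels with $2^d<M$ have fewer than $2M$ blocks in total. At most $p+\log\rho+1$ levels satisfy $M\le2^d\le2^p\rho M$. Therefore $H+1\le M(p+3+\log\rho)$.

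Since $\log\rho\le\rho/2$ for $\rho\ge4$, we obtain $\rho<2p+6$, a contradiction. ∎

## 4 Explicit Separations at Constant Width

Throughout this section, $n$ is sufficiently large.

### 4.1 The Functions

Let $\lambda\ge8$ be the least power of two that is at least $\log n$. For $a\in\{0,1\}^\lambda$, define a tree $T_a$ on $4\lambda$ vertices. Start with a path $v_1,\dots,v_{3\lambda}$, and attach one new leaf to $v_{2j+1+a_j}$ for each $j=1,\dots,\lambda$. The maximum degree is 3.

These trees are pairwise non-isomorphic. The original path is the unique longest path in $T_a$. Its end $v_1$ is within distance 3 of a degree-3 vertex, while its other end is at distance at least $\lambda-2\ge6$ from every such vertex. Thus the isomorphism type determines the direction of the path, and hence $a$.

Put $q=2^{12}\lambda$ and $t=4\lambda q=\Theta(\log^2n)$. A *gadget of type $a$* has $t$ variables, which are the vertices of $q$ disjoint copies of $T_a$. The gadget is *true* if its variables with value 1 form an independent set. In particular, it is true on all zeros and false on all ones.

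We define two functions of $n$ variables. In both, different gadgets have disjoint variables.

- $F_n$ is the disjunction of $n/t$ gadgets of pairwise distinct types, say the first $n/t$ types in lexicographic order.
- Let $r_0$ be the largest power of two with $r_0\le\sqrt n/(4t)$, and let $K=n/(2r_0t)$. For each of the first $2r_0$ types, form the disjunction of $K$ gadgets of that type. $G_n$ is the exclusive-or of these $2r_0$ disjunctions.

### 4.2 Split Gadgets and Whole Gadgets

**Lemma 4.1.** *In any layout of $F_n$ or $G_n$, if a level-$i$ block $B$ splits $r$ gadgets, then $\equiv_i$ has at least $2^r$ classes.*

*Proof.* Let $\tau$ be one of the $r$ gadgets. Because $\tau$ consists of at least two trees, it has a variable inside $B$ and a variable outside $B$ that lie in different trees. Choose an edge $e_\tau$ at the first variable and an edge $e'_\tau$ at the second.

For a vector $c=(c_\tau)\in\{0,1\}^r$, define a word $u_c$ on $B$ as follows. The endpoints of $e_\tau$ in $B$ get $c_\tau$. The endpoint of $e'_\tau$ in $B$, if there is one, gets 1. The other variables of the $r$ gadgets get 0, and all remaining positions get 1.

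To read $c_\tau$, set the variables of $\tau$ outside $B$ to 0, except that endpoints of $e_\tau$ get 1. Set all other variables outside $B$ to 1. Each other chosen gadget $\sigma$ is false because of $e'_\sigma$, and each unchosen gadget is all ones. So the output equals the value of $\tau$, which is false exactly when $c_\tau=1$. Hence the words $u_c$ are pairwise inequivalent. ∎

The next lemma shows that a single word can satisfy any chosen subset of certain gadgets without satisfying a gadget of another type, however the gadgets overlap in their offsets.

**Lemma 4.2.** *Fix a layout of $F_n$ or $G_n$ and a level $i$. Suppose that each of the gadgets $\tau_1,\dots,\tau_r$ lies wholly in some level-$i$ block, and that their sets of offsets are pairwise disjoint. For every $J\subseteq\{1,\dots,r\}$, there is a word $u_J$ of length $2^i$ with the following properties.*

*(a) For $j\in J$, writing $u_J$ into the block of $\tau_j$ makes $\tau_j$ true.*

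*(b) For every level-$i$ block $B$, writing $u_J$ into $B$ and ones everywhere else falsifies every gadget whose type is not the type of any $\tau_j$ with $j\in J$.*

*Proof.* Let $H$ be the graph on the offsets formed by the edges of the gadgets $\tau_j$, $j\in J$. Each component of $H$ is an isolated vertex or a tree of one of these gadgets.

Mark each offset independently with probability $1/2$. Let $u_J$ be 1 exactly at the marked offsets that have no marked neighbor in $H$. These offsets are independent in $H$, so (a) always holds.

For (b), a gadget that misses $B$ is all ones, and hence false. There are at most $n$ pairs $(B,\sigma)$ in which a gadget $\sigma$ meets a level-$i$ block $B$. Fix such a pair, with $\sigma$ of a type covered by (b).

*Each of the $q$ trees of $\sigma$ has an edge whose endpoints in $B$ do not form an edge of $H$.* If the tree has a vertex outside $B$, take any edge at that vertex. Otherwise, suppose that all its edges are in $H$. The tree is connected and has $4\lambda$ vertices, so it must equal a component of $H$. This contradicts the assumption on its type.

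Choose one such edge per tree, and let $e$ be the set of offsets of its endpoints in $B$. The resulting $q$ sets are disjoint. If $u_J$ is 1 throughout any one of them, then $\sigma$ is false. We may therefore assume that none is empty.

Each set $e$ has at most two elements and at most six neighbors in $H$, and none of those neighbors is in $e$. So $u_J$ is 1 throughout $e$ with probability at least $2^{-8}$. This event depends only on the marks in the closed neighborhood of $e$.

At most $2(1+3+6)=20$ offsets are within distance 2 of $e$. We can thus greedily select at least $q/20$ of the sets so that their closed neighborhoods are disjoint. The corresponding events are independent, so $\sigma$ is true with probability at most
$$(1-2^{-8})^{q/20}\le \exp(-0.8\lambda)<2^{-\lambda}\le1/n .$$
A union bound over the pairs $(B,\sigma)$ completes the proof. ∎

### 4.3 Exponential Separations between TDDs and TIDDs

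**Theorem 4.3 (Separation under every ordering and padding).** *$F_n$ has a TDD of width 17 and a BDD of constant width. In contrast, for every $p\ge0$,*
$$\log W_p(F_n)\ge\left\lfloor\frac1t\sqrt{\frac{n}{12(p+1)}}\right\rfloor,\qquad\text{and so}\qquad \log W_p(F_n)=\Omega\!\left(\frac{\sqrt{n/(p+1)}}{\log^2n}\right).$$

*Proof.* *TDD Claim.* List the variables gadget by gadget and tree by tree. Within a tree, follow the path, and put each attached leaf directly after its neighbor. Every edge then joins variables at most two positions apart.

A TDD node within a tree records either that some edge below it has two ones, or else the first two and last two bits below it. This takes at most 17 states. Because $4\lambda$ and $q$ are powers of two, the higher nodes compute conjunctions and disjunctions of single bits. A BDD need only remember the last two bits, the status of the current gadget, and the disjunction so far.

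*TIDD Claim.* Let $r$ be the displayed integer, and assume that $r\ge1$. Suppose that some layout with padding at most $p$ has a TIDD of width less than $2^r$. By Lemma 4.1, every block splits fewer than $r$ gadgets.

Apply Lemma 3.2 with $M=r$ and $c=2rt^2$. We obtain blocks $B_1,\dots,B_r$ at one level $i$, each meeting at least $2rt$ gadgets. Each therefore contains at least $rt$ whole gadgets.

Choose a whole gadget $\tau_j$ in each $B_j$, in turn, avoiding the offsets of the earlier choices. This is possible because the earlier choices use fewer than $rt$ offsets, and each offset excludes at most one gadget of $B_j$.

Write the word $u_J$ of Lemma 4.2 into $B_j$, and ones elsewhere. If $j\in J$, then $F_n=1$ by (a). If $j\notin J$, the gadgets $\tau_{j'}$ with $j'\in J$ lie outside $B_j$ and are false. All other gadgets are false by (b), so $F_n=0$. The $2^r$ words $u_J$ are thus pairwise inequivalent, contradicting Lemma 2.2.

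The asymptotic form also holds when $r=0$, because a nonconstant function needs width at least 2. ∎

By Theorem 3.1, this exponent is optimal for constant-width TDDs up to a factor $O(\log^2n)$, for every $p<n$. In particular, padding $p=\lfloor n/\log^2n\rfloor$ gives $F_n$ a TIDD of polynomial size, while polynomial size requires $p=\Omega(n/\log^6n)$.

**Theorem 4.4 (Separation in terms of shared size).** *$G_n$ has a TDD of width 17 and shared size $s=O(\sqrt n/\log n)$. In contrast,*
$$\log W_0(G_n)\ge r_0=\Omega(\sqrt n/\log^2n)=\Omega(s/\log s).$$
*Every function with a TDD of shared size $s$ satisfies $\log W_0\le s$.*

*Proof.* Write $r=r_0$. Note that $K\ge8rt$.

*TDD Claim.* Use the automaton from the previous proof, with exclusive-or nodes at the top. For one type, the distinct sub-automata are the $O(\lambda)$ nodes of one tree, $\log q$ conjunction nodes, and $\log K$ disjunction nodes. There are $2r$ types and $2r-1$ exclusive-or nodes, so $s=O(r\log n)$.

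*TIDD Claim.* Suppose that some ordering has a TIDD of width less than $2^r$. Consider the level with $4r$ blocks, each of length $Kt/2$. By Lemma 4.1, fewer than $4r^2$ gadgets are split at this level.

We greedily choose $r$ unsplit gadgets $\tau_1,\dots,\tau_r$ with distinct types and disjoint offsets. At each step, the earlier choices exclude fewer than $rK$ gadgets by type, and fewer than $4r\cdot rt$ gadgets by offset. The number of unavailable gadgets is therefore less than
$$rK+4r^2(t+1)\le rK+8r^2t\le2rK .$$
There are $2rK$ gadgets in all, so the choice is always possible.

Let $B_j$ be the block containing $\tau_j$. It meets at most $K/2+r<K$ gadgets, so some gadget $\sigma_j$ of the same type as $\tau_j$ misses $B_j$. Write $u_J$ into $B_j$ and ones elsewhere, and then change $\sigma_j$ to all zeros.

If $j\in J$, the disjunction for this type is true both before and after the change, by (a). If $j\notin J$, it changes from false to true, by (b). No other disjunction is affected. Hence $G_n$ changes value exactly when $j\notin J$. The $2^r$ words $u_J$ are pairwise inequivalent, a contradiction.

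*General bound.* At level $i$, run all distinct height-$i$ sub-automata of the TDD in parallel. The number of states is a product $\prod|Q_v|\le2^{\sum|Q_v|}\le2^s$. ∎

TDDs support restriction of variables in polynomial time [4]. TIDDs do not, even if the result may be reordered.

**Corollary 4.5.** *Some $4n$-variable function with a TIDD of size $O(\log n)$ has a restriction that needs TIDD size $2^{\Omega(\sqrt n/\log^2n)}$ under every ordering.*

*Proof.* Follow each variable $x_j$ with two control bits and one unused bit. The control bits say whether $x_j$ is adjacent to $x_{j-1}$ and to $x_{j-2}$. Divide the $x_j$ into consecutive segments of length $t$. The function is true if, in some segment, the ones form an independent set of the induced graph.

Within a segment, a TIDD records a violation flag and the first two and last two quadruples of bits. Above the segments, it takes disjunctions. Its width is constant. Fixing the control bits suitably gives $F_n$. Theorem 4.3 with $p=2$ applies whether the extra variables are deleted or kept as dummies. ∎

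## 5 A Matching Lower Bound

With a somewhat larger width, random gadgets remove the logarithmic loss of §4.

**Theorem 5.1 (Tight separation).** *Let $n$ be sufficiently large, and suppose that $w\ge((p+1)\log n)^7$ and $(p+1)\log^3w\le n$. Then the maximum of $\log W_p(f)$, over Boolean functions $f$ of $n$ variables with a TDD of width at most $w$, is*
$$\Theta\!\left(\sqrt{\frac{n\log w}{p+1}}\right).$$
*The implied constants are absolute.*

We first define the random function and prove a lemma about it.

### 5.1 The Function

Let $t$ now denote the largest power of two with $2^{3t/2}\le w$, so that $\frac13\log w<t\le\log w$. Set
$$k=t/2,\qquad \mu=\sqrt{\frac{n}{(p+1)t}},\qquad m=\lfloor\mu/48\rfloor,\qquad r=mk/16 .$$
The hypotheses give $\mu\ge t$. For large $n$, we therefore have $k\ge16$ and $m\ge\mu/96$, and $r$ is an integer with $m\le r\le mt$.

Divide the variables into $n/t$ gadgets of $t$ consecutive variables each. For $a\in\mathbb F_2^t$, let $\mathrm{odd}(a)=a$ if $a$ has odd weight, and let $\mathrm{odd}(a)=0$ otherwise.

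Each gadget $\tau$ has a table $g_\tau:\mathbb F_2^t\to\mathbb F_2^k$. On the *reserved* words $R=\{yy: y\in\mathbb F_2^k\}$, put $g_\tau(yy)=y$. Choose all other table entries independently and uniformly. Writing $x_\tau$ for the values of the variables of $\tau$, define
$$S(x)=\sum_\tau\bigl(\mathrm{odd}(x_\tau),\,g_\tau(x_\tau)\bigr)\in\mathbb F_2^{t+k},\qquad f(x)=1\iff S(x)=0 .$$

Any three gadgets can contribute any value to $S$. Two of them set the first component, because every vector is a sum of at most two odd-weight vectors. The third takes a reserved word, which has even weight, and corrects the second component.

### 5.2 Random Gadgets Cannot Be Aligned

An *arrangement* consists of:

- disjoint sets $I_1,\dots,I_m$, each containing at least $m$ gadgets; and
- a labeling of the variables by $\{1,\dots,n\}$ that, for each $j$, is injective on the variables of the gadgets in $I_j$.

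There are at most $(m+1)^{n/t}\,n^n\le n^{2n}$ arrangements.

For $u\in\{0,1\}^n$, let $u[\tau]$ be the word that $\tau$ receives when each variable takes the bit of $u$ at its label. Define
$$\Phi(u)=\Bigl(\sum_{\tau\in I_j}g_\tau(u[\tau])\Bigr)_{j=1,\dots,m}.$$

**Lemma 5.2.** *For a fixed arrangement, the probability that $\Phi$ takes at most $2^r$ values is at most $2^{-14rD}$, where $D=m2^{k-1}$.*

*Proof.* Let $E_j$ be the $\mathbb F_2$-vector space with basis $\{e_{\tau,a}:\tau\in I_j,\ a\notin R\}$. Put $e_{\tau,a}=0$ for $a\in R$, and let
$$\chi_j(u)=\sum_{\tau\in I_j}e_{\tau,u[\tau]} .$$
The tables define independent, uniformly random linear maps $\Lambda_j:E_j\to\mathbb F_2^k$, with $\Lambda_j(e_{\tau,a})=g_\tau(a)$ on the basis. The $j$th component of $\Phi(u)$ is $\Lambda_j(\chi_j(u))$ plus a term that does not depend on the random entries.

*Step 1. If $V\subseteq E_j$ is a subspace of dimension at most $D$, and $z\in E_j$, then $\Pr_u[\chi_j(u)\in z+V]\le2^{-4r}$ for uniform $u$.*

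List $I_j$ as $\tau_1,\tau_2,\dots$. The words $u[\tau_s]$ are independent and uniform, because the labeling is injective on these gadgets. Let $V_s$ consist of the vectors of $V$ whose components for $\tau_1,\dots,\tau_s$ vanish. Put $d_s=\dim V_{s-1}-\dim V_s$. This is the dimension of the projection of $V_{s-1}$ onto the component for $\tau_s$. Since $\sum_sd_s\le m2^{k-1}$, at least $m/2$ indices have $d_s<2^k$.

Fix $u[\tau_1],\dots,u[\tau_{s-1}]$. The vectors of $z+V$ that agree with $\chi_j(u)$ in the first $s-1$ components form a coset of $V_{s-1}$, or the empty set. Their components for $\tau_s$ lie in a subspace of dimension at most $d_s+1$, which contains at most $d_s+1$ basis vectors. Hence at most $d_s+1+|R|$ values of $u[\tau_s]$ keep the event possible.

When $d_s<2^k$, these values have probability at most $2^{k+1}/2^{2k}\le2^{-k/2}$. Multiplying over such indices gives $2^{-mk/4}=2^{-4r}$.

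*Step 2. Given subspaces $U_j\subseteq E_j$ of dimension at most $D$, there is a list of $2^r+1$ words such that $\chi_j(u)+\chi_j(v)\notin U_j$ for every $j$ and every two entries $u,v$ of the list.*

Choose the words independently and uniformly. There are at most $2^{2r}$ pairs. By Step 1, the probability of failure is at most $m\,2^{2r}2^{-4r}<1$.

*Step 3. A tree of possible collisions.*

We build a tree of depth $D$ whose edges are labeled by pairs of words. At a node of depth less than $D$, let $U_j$ be the span of the vectors $\chi_j(u)+\chi_j(v)$, over the pairs $(u,v)$ on the path to that node. Fix a list as in Step 2, and give the node one child for each pair from the list. The tree has at most $2^{2rD}$ leaves, and it does not depend on the random tables.

Suppose that $\Phi$ takes at most $2^r$ values. Then every list contains a pair with $\Phi(u)=\Phi(v)$, so all $D$ pairs on some root-to-leaf path collide.

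Now fix a path. For each $j$, its $D$ vectors $\chi_j(u)+\chi_j(v)$ are linearly independent by construction. The collisions prescribe the values of $\Lambda_j$ on these vectors. They therefore all occur with probability $2^{-kmD}=2^{-16rD}$. A union bound over the leaves proves the lemma. ∎

### 5.3 Proof of Theorem 5.1

*Upper Bound.* The hypotheses imply $p+1\le w$ and $p<n$. The additive terms in Theorem 3.1 are thus $O(\log^2w)$. Moreover, $\log^2w\le\sqrt{n\log w/(p+1)}$, because $(p+1)\log^3w\le n$.

*TDD Claim.* A node strictly inside a gadget stores the bits below it. Every other node stores the part of $S$ contributed by the gadgets below it. The width is at most $2^{3t/2}\le w$.

*TIDD Claim.* We have $m^2k=\Omega(n/(p+1))$ and $2^k>w^{1/6}\ge((p+1)\log n)^{7/6}$. Hence, for large $n$,
$$14rD=\tfrac7{16}\,m^2k\,2^k=\Omega(n\log^{7/6}n)>2n\log n .$$
By Lemma 5.2 and a union bound, we can fix tables for which $\Phi$ takes more than $2^r$ values in **every** arrangement.

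Suppose that some layout with padding at most $p$ has a TIDD for $f$ of width at most $2^r$. Apply Lemma 3.2 with $M=m+3t\le4\mu$ and $c=2mt\le\mu t/24$. Its hypothesis holds, since $6(p+1)Mc\le(p+1)\mu^2t=n$.

At most $3t$ of the resulting blocks meet one of the first three gadgets. We therefore obtain blocks $B_1,\dots,B_m$ at one level $i$ that miss those gadgets and hold at least $2mt$ variables each.

Let $u\equiv_iv$, and fix $j$. For an assignment $y$ outside $B_j$, write $S(u,y)$ for the value of $S$ with $u$ written into $B_j$. We establish three facts.

1. *$S(u,y)=S(v,y)$ for every $y$.* The difference $S(u,y)-S(v,y)$ does not depend on the first three gadgets. Set those gadgets so that $S(u,y)=0$. Equivalence then forces $S(v,y)=0$.

2. *$u$ and $v$ agree on every variable of $B_j$ that belongs to a split gadget.* Let $\tau$ be split, and flip one of its variables outside $B_j$, changing $x_\tau$ to $x'_\tau$. The first component of $S$ changes by $\mathrm{odd}(x_\tau)+\mathrm{odd}(x'_\tau)$. This is whichever of the two words has odd weight, so it displays all the bits of $\tau$ inside $B_j$. By (1), the change is the same for $u$ and $v$.

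3. *The sum of the values $g_\tau$, over the gadgets wholly inside $B_j$, is the same for $u$ and $v$.* By (2), all other gadgets receive the same words in the two cases. The claim follows from the second component of (1).

The relation $\equiv_i$ has at most $2^r$ classes. By (2), at most $r\le mt$ variables of $B_j$ belong to split gadgets. Hence the set $I_j$ of gadgets wholly inside $B_j$ has at least $m$ members.

At most $n$ distinct offsets are occupied by variables. Number these offsets, and label each variable by the number of its offset. Together with $I_1,\dots,I_m$, this gives an arrangement. By (3), its map $\Phi$ is determined by the $\equiv_i$-class of the corresponding word. So $\Phi$ takes at most $2^r$ values, contradicting the choice of tables.

Therefore $\log W_p(f)>r=\Omega(\mu t)=\Omega(\sqrt{n\log w/(p+1)})$. ∎

## 6 Related Work

The closest work is that of Sistla, Chaudhuri, and Reps [12]. They define TIDDs, prove the fixed-ordering separation, and observe that the states at a level must refine the partitions needed at all its positions. That observation is the starting point of our arguments. Their theorem corresponds to a lower bound of $2^{\Omega(\sqrt n)}$ for $w=2$ in one ordering, which Theorem 3.1 shows to be optimal up to the constant in the exponent.

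Representations with one table per tree node go back to McMillan's Tree BDDs [8] and the canonical forms of Bova and Szeider [2]. Capelli et al. [4] developed them as TDDs and characterized their size by counting subfunctions. Berkholz, Micun, and Razgon [1] showed that BDDs simulate TDDs with quasipolynomial overhead. Theorem 4.3 shows that the overhead for TIDDs is much larger, unless the padding is nearly exponential. Variable Shift SDDs [9] share substructures across positions, but do not require all positions to use the same one.

Zhi and Reps [13] proved that a CFLOBDD is at most cubic in the size of the quasi-reduced BDD for the same ordering. Theorem 4.3 rules out any polynomial bound of this kind for TIDDs, even for constant-width BDDs and with free reordering.

Several proof ideas have standard sources. Lemma 4.2 asks for a property similar to that of the superimposed codes of Kautz and Singleton [7], except that an adversary chooses how the gadgets overlap. Step 1 of Lemma 5.2 is a block version of Odlyzko's bound on the number of sign vectors in a subspace [10]. Step 3 is a counting argument in the spirit of the compression method of Gennaro and Trevisan [6]. The Myhill–Nerode theorem for trees can be found in [5].

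## 7 Conclusion

Sharing one table per level has an exponential cost that reordering cannot remove. Adding $p$ levels of dummy variables divides the worst-case exponent by about $\sqrt{p+1}$. We determined that exponent up to a constant factor in the range of Theorem 5.1, and up to a factor $O(\log^2n)$, with an explicit function, at constant width.

These results do not say that linear structure is useless. They show that an exponential gap against TIDDs can arise without it, so a comparison meant to isolate linear structure should use TDDs with sharing as its baseline.

Our bounds concern TIDDs on perfect binary trees, as defined in [12]. Two questions remain open. Does some constant-width TDD require TIDD width $2^{\Omega(\sqrt n)}$ under every ordering? Can the factor $\log s$ be removed from Theorem 4.4?
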